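\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bO}{\overline\Omega}

\title[State constrained boundary control in energy spaces]{Sharp H\"older regularity and counterexamples to first order convergence for state constrained boundary control problems in energy spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We study Dirichlet and Neumann boundary control of $Ly=f$, where $L=-\Delta$ or $-\Delta+1$, with energy space regularization and the constraint $y\le y_b$ in the whole domain. On a smooth domain in $\mathbb R^d$, for a bounded source and target and $y_b\in W^{2,\infty}$, we prove that the optimal state is of class $C^{1,2/(d+3)}$ up to the boundary. The Lagrange multiplier is a Carleson measure whose sweep onto the boundary is H\"older continuous. The exponent is sharp, so the $C^{1,1/2}$ regularity of the Signorini problem can fail in every dimension. If moreover $f-Ly_b\le M\dist(\cdot,\Gamma)^\sigma$ with $\sigma\in[0,1]$, the sharp exponent is $\min\{1/2,\,2(1+\sigma)/(d+3+\sigma)\}$. We then show that the first order convergence of linear finite elements, left open by Gong and Tan, is false for general data. For one set of $C^\infty$ data on a square and suitable triangulations of the uniform grid, the state error is of exact order $h|\log h|^{1/2}$, both in $H^1$ and in $L^2$. On every quasi-uniform family of meshes of a square or a cube, the same lower bound holds in the worst case over bounded sources.

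\medskip
\noindent{\bf Keywords:} boundary control, pointwise state constraints, energy space method, Signorini problem, optimal regularity, Lagrange multiplier, finite element

\medskip
\noindent{\bf Subject Classification:} 49N60, 49K20, 35R35, 65N15, 65N30.

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with boundary $\Gamma$, and let $\alpha>0$. We are concerned with the problem
\begin{equation}\label{OCP}
\min\ \frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2|u|_U^2
\quad\text{subject to}\quad Ly=f,\quad y\le y_b\quad\text{in }\Omega .
\end{equation}
For Dirichlet control, $L=-\Delta$, $y=u$ on $\Gamma$, and $|\cdot|_U$ is the $H^{1/2}(\Gamma)$ seminorm. For Neumann control, $L=-\Delta+1$, $\partial_ny=u$ on $\Gamma$, and $|\cdot|_U$ is the $H^{-1/2}(\Gamma)$ norm. In both cases $|u|_U^2$ is realized as the energy of the $L$-harmonic function with boundary datum $u$.

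Energy regularization of boundary controls was analyzed in \cite{OPS,ASW,Winkler}. State constraints bring in multipliers that are measures \cite{Casas}. In \cite{KMR,MN} these measures are kept away from the control by imposing the constraint in an interior subdomain. Gong and Tan \cite{GT} imposed it in all of $\Omega$, wrote \eqref{OCP} as a variational inequality over the $L$-harmonic functions below an obstacle, and discretized it by linear elements. They observed first order convergence in $H^1(\Omega)$ and second order convergence in $L^2(\Omega)$. They left the error analysis open, and named the missing description of the multiplier as the main obstruction.

Put $F=f-Ly_b$. If $F\le0$, the maximum principle moves the constraint to $\Gamma$. This covers the boundary control experiments of \cite{GT}, and the same reduction is used for constant bounds in \cite{LLSY}. One then has a Signorini problem, whose optimal regularity is $C^{1,1/2}$ by the theorem of Athanasopoulos and Caffarelli \cite{AC}. This remains true for obstacles of class $C^{1,s}$ with $s>1/2$ \cite{RS}. For general $F$ the state may touch $y_b$ at interior points that accumulate at $\Gamma$, and each of these points acts on the whole boundary through the Poisson kernel. We know of no earlier H\"older estimate for the gradient in this situation.

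Our first result determines the optimal regularity. Let $\Gamma$ be smooth, $f,y_d\in L^\infty(\Omega)$, $y_b\in W^{2,\infty}(\Omega)$ and $\delta=\dist(\cdot,\Gamma)$, and suppose that
\begin{equation}\label{Asigma}
F\le M\delta^\sigma\quad\text{a.e. in }\Omega,\qquad M\ge0,\quad 0\le\sigma\le1 .
\end{equation}
For $\sigma=0$ this is no restriction. We prove in Theorem \ref{thm:reg} that
\begin{equation}\label{theta}
y\in C^{1,\theta}(\bO),\qquad \theta=\min\Big\{\frac12,\ \frac{2(1+\sigma)}{d+3+\sigma}\Big\},
\end{equation}
and we describe the multiplier. Theorem \ref{thm:sharp} shows, on any smooth domain with a flat boundary piece, that $\theta$ cannot be increased for any $d$ and $\sigma$. For bounded data the optimal exponent is thus $2/5$ in two dimensions and $1/3$ in three. The proof rests on two facts. An interior contact point at distance $\rho$ makes $y_b-y$ small in the mean on $\Gamma$. At the shorter length $\rho^{2/(2-\theta)}$ the action of all interior contact points is nearly affine, and a Signorini estimate holds uniformly in this affine load.

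Our second result is that the rates observed in \cite{GT} do not extend to general data. Theorem \ref{thm:smooth} gives fixed $C^\infty$ data on a square, with $y_b=1$, and meshes of congruent right triangles for which
\[
C^{-1}h|\log h|^{1/2}\le\|y-y_h\|_{0,\Omega}\le\|y-y_h\|_{1,\Omega}\le Ch|\log h|^{1/2}.
\]
Theorem \ref{thm:allmeshes} gives the lower bound on every quasi-uniform family of meshes of a square or a cube, with a uniformly bounded source that may depend on $h$. Both theorems cover Dirichlet and Neumann control. It is known that the logarithm in the maximum norm error of linear elements is necessary \cite{Haverkamp,Andreev,Kopteva}, and we borrow from Andreev \cite{Andreev} the use of nodes of exceptional valence. Square roots of maximum norm errors are familiar from upper bounds for state constrained problems \cite{DH}; see \cite{Vierling} for an example on the optimality of the resulting order. Here three exceptional nodes, at mutual distance about $h^{1/2}$, carry the logarithm into the $L^2$ error.

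Section 2 derives the optimality system. Section 3 proves \eqref{theta}, and Section 4 its sharpness. Section 5 treats the finite element method, and Section 6 lists what remains open.

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|_{s,\Omega}$ for the norm of $H^s(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the duality on $\Gamma$. Balls are denoted by $B_r(x)$, and $B_r=B_r(0)$. The constant $C$ may change from line to line. We use the classical $W^{2,p}$ and Schauder estimates without further reference.

\section{Reformulation of the problems and the Lagrange multiplier}

\subsection{The variational inequality}
We follow \cite[Section 3]{GT}. Let $c=0$ for Dirichlet control and $c=1$ for Neumann control, so that $L=-\Delta+c$. Set
\[
a(y,v)=(\nabla y,\nabla v)+c(y,v),\qquad
\cH=\{v\in H^1(\Omega):\ a(v,\phi)=0\ \ \forall\phi\in H^1_0(\Omega)\}.
\]
Let $Ly_f=f$, with $y_f=0$ on $\Gamma$ if $c=0$ and $\partial_ny_f=0$ if $c=1$, and put $\psi=y_b-y_f$. The optimal state is $y=z+y_f$, where $z$ is the unique solution of
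\begin{equation}\label{P}
\min_{v\in K}\ J(v)=\frac\alpha2a(v,v)+\frac12\|v+y_f-y_d\|_{0,\Omega}^2,\qquad
K=\{v\in\cH:\ v\le\psi\text{ in }\Omega\}.
\end{equation}
The function $E(x)=\cosh(\sqrt c\,x_2)$ belongs to $\cH$ and satisfies $E\ge1=E(0)$.

Throughout Sections 2--4 we assume
\begin{equation}\label{data}
\Gamma\in C^\infty,\qquad f,y_d\in L^\infty(\Omega),\qquad y_b\in W^{2,\infty}(\Omega).
\end{equation}
Then $\psi\in W^{2,p}(\Omega)$ for all $p<\infty$. The Poisson kernel $P$ of $L$ satisfies
\begin{equation}\label{kernel}
P(x,\zeta)\ge\frac{C^{-1}\delta(x)}{|x-\zeta|^d},\qquad
|D_\zeta^jP(x,\zeta)|\le\frac{C\delta(x)}{|x-\zeta|^{d+j}}\quad(j=0,1,2)
\end{equation}
for $x\in\Omega$ and $\zeta\in\Gamma$. This follows from the two-sided bounds for the Green function \cite{Zhao,HS} and the boundary Schauder estimates.

\subsection{The optimality system}
We do not yet know that $z$ is continuous, so we begin with a density result. Let $\cH_C=\cH\cap C(\bO)$.

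\begin{Lemma}\label{lem:dense}
The set $K\cap\cH_C$ is dense in $K$ for the norm of $H^1(\Omega)$.
\end{Lemma}
\begin{proof}
Let $v\in K$ and choose smooth $g_k\ge0$ on $\Gamma$ with $g_k\to\psi-v$ in $H^{1/2}(\Gamma)$. Let $v_k,\Psi\in\cH_C$ have the traces $\psi-g_k$ and $\psi$. Then $v_k\to v$ in $H^1(\Omega)$ and locally uniformly, and $v_k\le\Psi$ by the maximum principle. Since $\Psi-\psi$ is continuous and vanishes on $\Gamma$, we get $\eps_k:=\max(v_k-\psi)^+\to0$. The functions $v_k-\eps_kE$ belong to $K\cap\cH_C$ and converge to $v$.
\end{proof}

For a later truncation argument we allow a more general cost. Let $\Phi\in C^1(\mathbb R)$ be convex with $|\Phi'(s)|\le|s|$, and put
\[
J_\Phi(v)=\frac\alpha2a(v,v)+\int_\Omega\Phi(v+y_f-y_d)\,dx .
\]

\begin{Lemma}\label{lem:mult}
Let $z$ minimize $J_\Phi$ over $K$, and put $y=z+y_f$ and $w=y_b-y$. Let $p\in H^1_0(\Omega)$ solve $Lp=\Phi'(y-y_d)$, and set $\gamma=\alpha^{-1}\partial_np-\partial_n\psi$. There is a finite measure $\mu\ge0$ on $\bO$ such that
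\begin{equation}\label{Euler}
\alpha a(z,v)+(\Phi'(y-y_d),v)+\alpha\int_{\bO}v\,d\mu=0\qquad\forall v\in\cH_C .
\end{equation}
Its boundary part and the sweep of its interior part,
\begin{equation}\label{sweep}
\nu=\mu|_\Gamma,\qquad \beta(\zeta)=\int_\Omega P(x,\zeta)\,d\mu(x),
\end{equation}
belong to $H^{-1/2}(\Gamma)$, and
\begin{equation}\label{S}
\left\{
\begin{aligned}
&Lw=-F,\quad w\ge0\quad\text{in }\Omega, &&\mu(\{x\in\Omega:w(x)>0\})=0,\\
&\partial_nw+\gamma=\nu+\beta\quad\text{on }\Gamma, &&\langle\nu,w\rangle=0 .
\end{aligned}\right.
\end{equation}
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:dense}, the infimum of $J_\Phi$ over $K\cap\cH_C$ is $J_\Phi(z)$. A large negative multiple of $E$ is a Slater point in $C(\bO)$. The multiplier theorem for convex programs \cite[Section 8.3]{Luenberger} gives $\mu\ge0$ with
\[
J_\Phi(z)\le J_\Phi(v)+\alpha\int_{\bO}(v-\psi)\,d\mu\qquad\forall v\in\cH_C .
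\]
Take $z_k\in K\cap\cH_C$ with $z_k\to z$. Inserting $z_k$ shows that $\int(\psi-z_k)\,d\mu\to0$. Inserting $z_k+\tau v$ and letting $k\to\infty$ gives $J_\Phi(z)\le J_\Phi(z+\tau v)+\alpha\tau\int v\,d\mu$ for all real $\tau$. This proves \eqref{Euler}.

For $v\in\cH_C$ the three terms of \eqref{Euler} equal $\alpha\langle\partial_nz,v\rangle$, $-\langle\partial_np,v\rangle$ and $\alpha\int_\Gamma v\,d(\nu+\beta)$. Since $z=\psi-w$, we obtain $\nu+\beta=\partial_nw+\gamma\in H^{-1/2}(\Gamma)$. Both $\nu$ and $\beta$ are nonnegative, and taking absolute values does not increase the Slobodeckij norm. Hence each belongs to $H^{-1/2}(\Gamma)$. Finally, $\int(\psi-z_k)\,d\mu\to0$ implies $\langle\nu,w\rangle=0$ and, by Fatou's lemma, $\int_\Omega w\,d\mu=0$.
\end{proof}

Since $\nu\ge0$, the last condition in \eqref{S} implies
\begin{equation}\label{compl}
\langle\nu,\phi\rangle=0\qquad\text{whenever }\phi\in H^1(\Omega),\quad 0\le\phi\le Cw .
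\end{equation}

\section{Regularity of the state, the control and the multiplier}

System \eqref{S} is a Signorini problem with the load $\gamma-\beta$. The difficulty is that the estimates for the derivatives of $\beta$ degenerate near the interior contact set.

We fix $r_0\in(0,1)$ so small that the following objects exist for all $\xi\in\Gamma$ and $r\le r_0$, with uniform constants. Both are obtained from a fixed model in boundary normal coordinates.
\begin{itemize}
\item A smooth domain $D=D(\xi,r)$ with $\Omega\cap B_r(\xi)\subset D\subset\Omega\cap B_{2r}(\xi)$, such that the domains $(D-\xi)/r$ are uniformly smooth. With $\delta_D=\dist(\cdot,\partial D)$, its Poisson kernel and Green function for $L$ satisfy
\begin{equation}\label{kernelD}
\frac{C^{-1}\delta_D(x)}{r^d}\le P_D(x,\zeta)\le\frac{C}{|x-\zeta|^{d-1}},\qquad
\int_DG_D(x,x')\,dx'\le Cr\delta_D(x).
\end{equation}
\item A smooth function $0\le\phi_{\xi,r}\le1$ on $\bO$, supported in $B_r(\xi)$ and equal to one on $B_{r/2}(\xi)$, with $\partial_n\phi_{\xi,r}=0$ and $|L\phi_{\xi,r}|\le Cr^{-2}$.
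\end{itemize}
If $w\ge0$ and $Lw=-F$ with $|F|\le1$, Green's formula gives
\begin{equation}\label{flux}
|\langle\partial_nw,\phi_{\xi,r}\rangle|=|(w,L\phi_{\xi,r})+(F,\phi_{\xi,r})|
\le Cr^{-2}\int_{\Omega\cap B_r(\xi)}w\,dx+Cr^d .
\end{equation}

\subsection{A Signorini estimate with an arbitrary affine load}
Let $\xi\in\Gamma$, $16\ell\le r_0$, $\Omega'=(\Omega-\xi)/\ell$, $\Gamma'=\partial\Omega'$ and $L'=-\Delta+c\ell^2$. Let $a'$ be the bilinear form of $L'$, and let $X'$ be the projection of $X$ onto the tangent plane of $\Gamma'$ at $0$. For small $r_0$, the set $\Gamma'\cap B_{16}$ is a graph over this plane, with slope at most $1/10$ and uniformly bounded derivatives.

We use the following known result. \emph{Let $v\in H^1(\Omega'\cap B_2)$ be harmonic and satisfy $v\ge g$, $\partial_nv\ge0$ and $(v-g)\partial_nv=0$ weakly on $\Gamma'\cap B_2$. Then}
\begin{equation}\label{Signorini}
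\|v\|_{C^{1,1/2}(\overline{\Omega'\cap B_1})}\le C\big(\|v\|_{L^2(\Omega'\cap B_2)}+\|g\|_{C^{1,3/4}(\Gamma'\cap B_2)}\big).
\end{equation}
This is \cite[Theorem 1(i)]{RS}, after flattening $\Gamma'$ in normal coordinates and reflecting evenly. The flat case with $g=0$ is due to \cite{AC}.

\begin{Lemma}\label{lem:affine}
Let $0\le W\in H^1(\Omega')$ and $0\le\nu'\in H^{-1/2}(\Gamma')$ satisfy $\langle\nu',W\rangle=0$ and
\[
\partial_nW+b=\nu'\quad\text{on }\Gamma'\cap B_{16},\qquad b(X)=b_0+b_1\cdot X'+R(X),
\]
where $b_0\in\mathbb R$ and $b_1$ is tangent to $\Gamma'$ at $0$. Suppose that $|L'W|\le1$, $\|W\|_{L^1(\Omega'\cap B_{16})}\le1$ and $\|R\|_{C^{0,3/4}(\Gamma'\cap B_{16})}\le1$. Then
\[
\|W\|_{C^{1,1/2}(\Gamma'\cap B_1)}\le C,
\]
with $C$ independent of $b_0$, $b_1$, $\xi$ and $\ell$.
\end{Lemma}
\begin{proof}
Choose $\zeta\in\Gamma'\cap B_{13}$ with $b_1\cdot\zeta'=-12|b_1|$, and let $\phi$ be the rescaled cutoff function of radius one at $\zeta$. On its support $b\le b_0-11|b_1|+1$. As in \eqref{flux},
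\[
0\le\langle\nu',\phi\rangle\le C+(b_0-11|b_1|+1)\int_{\Gamma'}\phi .
\]
Therefore
\begin{equation}\label{b0}
11|b_1|\le b_0+C,\qquad b\ge\tfrac3{11}b_0-C\quad\text{on }\Gamma'\cap B_8 .
\end{equation}
In particular $b_0$ is bounded below, and so is $b$ on $\Gamma'\cap B_8$.

Now let $\phi\ge0$ be any Lipschitz function supported in $B_8$. As in \eqref{compl}, $\nu'$ annihilates $\phi\min\{W/\tau,1\}$ for $\tau>0$. We test with this function, drop the nonnegative term $\tau^{-1}\int_{\{W<\tau\}}\phi|\nabla W|^2$, and let $\tau\to0$. The result is
\[
a'(W,\phi)\le\int_{\Omega'}\phi+C\int_{\Gamma'}\phi .
\]
After adding $C\dist(\cdot,\Gamma')$ to $W$, flattening and reflecting evenly, we have a nonnegative subsolution of a uniformly elliptic equation with bounded right-hand side. The local maximum principle \cite[Theorem 4.1]{HL} and the $L^1$ bound give $W\le C_1$ in $\Omega'\cap B_6$.

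Let $D'=(D(\xi,3\ell)-\xi)/\ell$. Let $Z$ solve $L'Z=1$ in $D'$, with boundary values given by a fixed smooth nonnegative function that vanishes in $B_2$ and equals $C_1$ outside $B_3$. Then $Z\ge0$ and $|\nabla Z|\le C_2$. We distinguish two cases.

Suppose that $b\ge C_2$ on $\Gamma'\cap B_8$. The function $\phi=(W-Z)^+$, extended by zero outside $D'$, lies in $H^1(\Omega')$ and satisfies $0\le\phi\le W$. Hence
\[
a'(\phi,\phi)=\int_{D'}(L'W-1)\phi-\int_{\Gamma'\cap B_3}(b+\partial_nZ)\phi\le0 .
\]
Thus $W\le Z$, and $W=0$ on $\Gamma'\cap B_2$.

Otherwise \eqref{b0} bounds $|b_0|$ and $|b_1|$, so $b$ is bounded in $C^{0,3/4}$. Solve $\Delta W_1=\Delta W$ in $D'$ with $\partial_nW_1=-b$ on $\Gamma'\cap B_2$, extending the Neumann datum to $\partial D'$ so that it is compatible. Since $\Delta W$ is bounded, we may arrange that $\|W_1\|_{C^{1,3/4}}\le C$. Now apply \eqref{Signorini} with $v=W-W_1$ and $g=-W_1$.
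\end{proof}

\subsection{The a priori estimate}
In this subsection $w\in H^1(\Omega)$ and the finite measure $\mu\ge0$ satisfy \eqref{sweep} and \eqref{S}, with
\begin{equation}\label{normal}
\|w\|_{0,\Omega}\le1,\qquad |F|\le1,\qquad F\le\delta^\sigma,\qquad\|\gamma\|_{C^{0,3/4}(\Gamma)}\le1 .
\end{equation}
Note that $w$ is continuous in $\Omega$.

\begin{Lemma}\label{lem:growth}
Let $\xi\in\Gamma$ and $0<s\le r\le r_0$. If $w$ has a zero in $\Omega\cap B_r(\xi)$, then
\[
\int_{\Gamma\cap B_r(\xi)}w\le Cr^{d+1+\sigma},\qquad
\int_{\Omega\cap B_s(\xi)}w\,dx\le C\big(s\,r^{d+1+\sigma}+r\,s^{d+1}\big).
\]
\end{Lemma}
\begin{proof}
In $D=D(\xi,r)$ we have
\begin{equation}\label{repr}
w(x)=\int_{\partial D}P_D(x,\cdot)\,w-\int_DG_D(x,\cdot)\,F .
\end{equation}
Evaluate this at the zero $x_0$. Since $w\ge0$ and $F\le(2r)^\sigma$, \eqref{kernelD} yields
\[
\delta_D(x_0)\,r^{-d}\int_{\partial D}w\le Cr^{1+\sigma}\delta_D(x_0).
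\]
The factor $\delta_D(x_0)$ cancels, so $\int_{\partial D}w\le Cr^{d+1+\sigma}$. This gives the first estimate. For the second, integrate \eqref{repr} over $\Omega\cap B_s(\xi)$. On this set $\delta_D\le s$, and the integral of $|x-\zeta|^{1-d}$ over it is at most $Cs$ for every $\zeta$.
\end{proof}

\begin{Proposition}\label{prop:apriori}
Under \eqref{normal} we have $\|w\|_{C^{1,\theta}(\bO)}\le C$, with $\theta$ as in \eqref{theta}.
\end{Proposition}
\begin{proof}
Let $A$ be the closure of $\{x\in\Omega:w(x)=0\}$. For $\xi\in\Gamma$ set
\[
\rho=\rho(\xi)=\min\{\dist(\xi,A),\,r_0/2\},\qquad \ell=\ell(\xi)=\rho^{2/(2-\theta)} .
\]
We take $r_0$ so small that $32\ell\le\rho$. The inequalities $\theta\le2(1+\sigma)/(d+3+\sigma)$ and $\theta\le2/3$ give, respectively,
\begin{equation}\label{exponents}
\rho^{d+1+\sigma}\le\ell^{d+\theta},\qquad \rho\le\ell^\theta .
\end{equation}
Fix $\xi\in\Gamma\setminus A$. Then
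\begin{equation}\label{means}
\int_{\Omega\cap B_\rho(\xi)}w\,dx\le C\rho^{d+2},\qquad
\int_{\Omega\cap B_{16\ell}(\xi)}w\,dx\le C\ell^{d+1+\theta}.
\end{equation}
If $\rho<r_0/2$, this follows from Lemma \ref{lem:growth} with $r=2\rho$ and from \eqref{exponents}. If $\rho=r_0/2$, it follows from $\|w\|_{0,\Omega}\le1$.

\emph{Step 1: the sweep at the length $\rho$.} By \eqref{S}, \eqref{flux} and \eqref{means},
\[
\int_{\Gamma\cap B_{\rho/2}(\xi)}\beta\le\langle\partial_nw+\gamma,\phi_{\xi,\rho}\rangle\le C\rho^{d-1}.
\]
The measure $\mu|_\Omega$ is carried by $A$, which does not meet $B_\rho(\xi)$. For $x\in A\cap\Omega$ and $\zeta,\zeta_1\in\Gamma\cap B_{\rho/2}(\xi)$, \eqref{kernel} gives $|D^j_\zeta P(x,\zeta)|\le C\rho^{-j}P(x,\zeta_1)$. Integrating in $x$ and averaging in $\zeta_1$, we find
\begin{equation}\label{betabound}
|D^j\beta|\le C\rho^{-j}\quad\text{on }\Gamma\cap B_{\rho/2}(\xi),\qquad j=0,1,2 .
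\end{equation}

\emph{Step 2: the state at the length $\ell$.} Put
\[
W(X)=\ell^{-1-\theta}w(\xi+\ell X),\qquad b(X)=\ell^{-\theta}(\gamma-\beta)(\xi+\ell X).
\]
Then $|L'W|\le\ell^{1-\theta}\le1$, and $\|W\|_{L^1(\Omega'\cap B_{16})}\le C$ by \eqref{means}. Take $b_0=b(0)$ and $b_1=-\ell^{1-\theta}\nabla_\Gamma\beta(\xi)$. By Taylor's formula and \eqref{betabound}, the remainder $R=b-b_0-b_1\cdot X'$ satisfies
\[
\|R\|_{C^{0,3/4}(\Gamma'\cap B_{16})}\le C\big(\ell^{3/4-\theta}+\ell^{2-\theta}\rho^{-2}\big)\le C .
\]
Lemma \ref{lem:affine} applies after division by a constant. Since $\theta\le1/2$, scaling back gives
\begin{equation}\label{local}
|w|\le C\ell^{1+\theta},\qquad|\nabla_\Gamma w|\le C\ell^\theta,\qquad[\nabla_\Gamma w]_{C^{0,\theta}}\le C
\qquad\text{on }\Gamma\cap B_\ell(\xi).
\end{equation}

\emph{Step 3: the global estimate.} If $\xi\in\Gamma\cap A$, Lemma \ref{lem:growth} applies for every $r\le r_0$. By the Lebesgue differentiation theorem the trace of $w$ vanishes a.e. on $\Gamma\cap A$, and we define it to be zero there. Since $\ell\le\dist(\cdot,A)$, \eqref{local} shows that the trace is differentiable on $\Gamma\cap A$ with zero gradient. Thus $|\nabla_\Gamma w(\xi)|\le C\ell(\xi)^\theta$ for all $\xi\in\Gamma$.

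Let $\xi,\zeta\in\Gamma$ with $\ell(\zeta)\le\ell(\xi)$. If $|\xi-\zeta|\ge\ell(\xi)$, then
\[
|\nabla_\Gamma w(\xi)-\nabla_\Gamma w(\zeta)|\le C\ell(\xi)^\theta\le C|\xi-\zeta|^\theta .
\]
If $|\xi-\zeta|<\ell(\xi)$, the bound $C|\xi-\zeta|^\theta$ is contained in \eqref{local}. Hence $\|w\|_{C^{1,\theta}(\Gamma)}\le C$. As $Lw$ is bounded, the $C^{1,\theta}$ estimate for the Dirichlet problem \cite[Theorem 8.34]{GiTr} finishes the proof.
\end{proof}

\subsection{The regularity theorem}

\begin{Theorem}\label{thm:reg}
Let $d\ge2$, assume \eqref{data} and \eqref{Asigma}, and let $\theta$ be as in \eqref{theta}. Then, for both control problems, the optimal state satisfies
\[
\|y\|_{C^{1,\theta}(\bO)}\le CN,\qquad N=\|f\|_{L^\infty}+\|y_d\|_{L^\infty}+\|y_b\|_{W^{2,\infty}}+M,
\]
with $C=C(\Omega,\alpha,\sigma)$. The optimal Dirichlet control lies in $C^{1,\theta}(\Gamma)$, and the optimal Neumann control in $C^{0,\theta}(\Gamma)$.

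Moreover, let $\mu$ be any multiplier as in Lemma \ref{lem:mult} with $\Phi(s)=s^2/2$. Then $\mu$ is supported in $\{y=y_b\}$, its boundary part $\nu$ has a bounded density, $\nu+\beta\in C^{0,\theta}(\Gamma)$, and the Carleson condition holds:
\[
\mu(\bO\cap B_r(\xi))\le CNr^{d-1}\qquad\forall\xi\in\Gamma,\ r>0 .
\]
\end{Theorem}
\begin{proof}
By homogeneity we may take $N=1$. For $k\ge1$ let $\Phi_k(0)=0$ and $\Phi_k'(s)=\max\{-k,\min\{s,k\}\}$. Then $|s|-1/2\le\Phi_k(s)\le s^2/2$. Hence $J_{\Phi_k}$ is coercive and has a minimizer $z_k\in K$. Comparison with a fixed negative multiple of $E$ gives $\|z_k\|_{1,\Omega}\le C$. Put $y_k=z_k+y_f$.

Since $\Phi_k'$ is bounded and $W^{2,4d}(\Omega)\subset C^{1,3/4}(\bO)$, the function $\gamma$ of Lemma \ref{lem:mult} lies in $C^{0,3/4}(\Gamma)$. System \eqref{S} is positively homogeneous in $(w,\mu,F,\gamma)$. Proposition \ref{prop:apriori} therefore shows that $y_k\in C^{1,\theta}(\bO)$ and
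\[
\|y_k\|_{C^{1,\theta}(\bO)}\le C\big(1+\|\Phi_k'(y_k-y_d)\|_{L^{4d}}\big)\le C\big(1+\|y_k\|_{L^{4d}}\big)
\le C+\tfrac12\|y_k\|_{L^\infty}.
\]
In the last step we interpolated between $L^2$ and $L^\infty$. So $y_k$ is bounded in $C^{1,\theta}(\bO)$ uniformly in $k$. For large $k$ we then have $\Phi_k'(y_k-y_d)=y_k-y_d$. Thus $z_k$ satisfies the variational inequality of \eqref{P}, and $y_k=y$.

It follows that $\nu+\beta=\partial_nw+\gamma$ is bounded in $C^{0,\theta}(\Gamma)$. Being nonnegative, $\nu$ and $\beta$ are both bounded functions, and \eqref{S} shows that $w=0$ on the support of $\mu$. For $x\in\Omega\cap B_r(\xi)$, \eqref{kernel} gives $\int_{\Gamma\cap B_{3r}(\xi)}P(x,\cdot)\ge C^{-1}$. Consequently
\[
\mu(\bO\cap B_r(\xi))\le C\int_{\Gamma\cap B_{3r}(\xi)}(\nu+\beta)\le Cr^{d-1}.\qedhere
\]
\end{proof}

\begin{Remark}
We have $\theta=1/2$ exactly when $\sigma\ge(d-1)/3$. Thus the Signorini regularity holds if $F\le0$ on $\Gamma$ and $F\in C^{0,1/3}(\bO)$ for $d=2$, $F\in C^{0,2/3}(\bO)$ for $d=3$, or $F$ is Lipschitz for $d=4$. By the next section these thresholds cannot be lowered, and for $d\ge5$ a Lipschitz $F$ is not enough.
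\end{Remark}

\section{Sharpness of the exponent}

\begin{Theorem}\label{thm:sharp}
Let $d\ge2$ and $\sigma\in[0,1]$, and let $\Omega$ be a smooth bounded domain with $\Omega\cap B_1=B_1\cap\{x_d>0\}$. For each of the two control problems, with $y_b=1$ and any $\alpha>0$, there are $f,y_d\in L^\infty(\Omega)$ satisfying \eqref{Asigma} for which
\[
y|_\Gamma\notin C^{1,\theta'}(\Gamma),\qquad\partial_ny\notin C^{0,\theta'}(\Gamma)\qquad\text{for every }\theta'\in(\theta,1).
\]
If $\sigma>0$, then in addition $F\in C^{0,\sigma}(\bO)$.
\end{Theorem}
\begin{proof}
We construct $w$ and $\mu$ first, and then the data. Write $x=(x',x_d)$ and $\kappa=2(1+\sigma)/(d+3+\sigma)$. Fix a radial $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.

\emph{Step 1: one inactive boundary disc.} Let $v_0$ be the Poisson integral in $\{x_d>0\}$ of a positive multiple of $(1-|x'|^2)_+^{3/2}$. It is $C^1$ up to the boundary. By Dyda's formula \cite{Dyda}, the half-Laplacian of $(1-|x'|^2)_+^{3/2}$ is a positive multiple of $1-\frac d{d-1}|x'|^2$ for $|x'|<1$. Hence
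\[
\partial_dv_0(x',0)=a_1|x'|^2-a_0\quad(|x'|\le1),\qquad 0<a_0<a_1 .
\]
We normalize so that $a_1=1/(100d)$. For $|x'|>1$, the derivative $\partial_dv_0(x',0)$ is a positive multiple of $\int v_0(\eta,0)|x'-\eta|^{-d}d\eta$, which decreases in $|x'|$. It therefore lies in $(0,a_1-a_0]$.

For small $\rho>0$ put $\ell=\rho^{2/(2-\kappa)}\le\rho/4$, so that $\ell^{d+\kappa}=\rho^{d+1+\sigma}$. Define
\[
v(x)=\ell^{1+\kappa}v_0(x/\ell),\qquad w_\rho(x)=\chi(x/\rho)v(x),\qquad m(x')=a_1\frac{|x'|^2}{\rho^2}-a_0\ell^\kappa .
\]
On $\{x_d=0\}$ we have
\begin{equation}\label{bump}
\partial_dw_\rho=m\quad(|x'|\le\ell),\qquad w_\rho=0\ \text{ and }\ 0\le\partial_dw_\rho\le m\quad(|x'|>\ell).
\end{equation}
The function $\Delta w_\rho$ is supported in $\rho/2\le|x|\le\rho$. There the Poisson formula gives $v=x_dg$ with
\[
|D^jg|\le C\ell^{d+\kappa}\rho^{-d-j}=C\rho^{1+\sigma-j}.
\]
Also $|\partial_d[\chi(x/\rho)]|\le Cx_d\rho^{-2}$, since $\chi$ is radial. Therefore, in the half ball of radius $\rho$,
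\begin{equation}\label{lapw}
|\Delta w_\rho|\le C\rho^{\sigma-1}x_d\le Cx_d^\sigma,\qquad|\nabla\Delta w_\rho|\le C\rho^{\sigma-1}.
\end{equation}

\emph{Step 2: the interior multiplier.} The functions
\[
q^{\rm in}=x_d(1-m(x'))+\frac{(d-1)a_1}{3\rho^2}x_d^3,\qquad q^{\rm out}=\frac{2\rho^dx_d}{|x|^d}
\]
are harmonic in $\{x_d>0\}$. By the choice of $a_1$, we have $3/4\le q^{\rm in}/x_d\le5/4$ for $|x|\le4\rho$. Thus $q^{\rm in}<q^{\rm out}$ for $|x|\le\rho$, and $q^{\rm out}\le x_d/2<q^{\rm in}$ for $2\rho\le|x|\le4\rho$. Let
\[
q_\rho=\min\{q^{\rm in},q^{\rm out}\}\quad(|x|\le4\rho),\qquad q_\rho=q^{\rm out}\quad(|x|>4\rho).
\]
This function is nonnegative, superharmonic, Lipschitz uniformly in $\rho$, and zero on $\{x_d=0\}$. The measure $-\Delta q_\rho$ is carried by $\rho\le|x|\le2\rho$, where $w_\rho=0$. On $\{x_d=0\}$ we have $\partial_dq_\rho=1-m$ for $|x'|\le\rho$, and $0\le\partial_dq_\rho\le1$ for $|x'|>\rho$. Together with \eqref{bump} this gives
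\begin{equation}\label{nurho}
1-\partial_dq_\rho-\partial_dw_\rho\ge0\quad\text{on }\{x_d=0\},\qquad\text{with equality where }w_\rho>0 .
\end{equation}

\emph{Step 3: infinitely many scales.} For $k\ge1$ let $\xi_k=2^{-k}e_1$, $r_k=2^{-k-2}$ and $\rho_k=\rho_0r_k^2$, with $\rho_0$ small. The balls $B_{r_k}(\xi_k)$ are disjoint. Put
\[
w(x)=\sum_kw_{\rho_k}(x-\xi_k),\qquad q(x)=\sum_k\chi\Big(\frac{x-\xi_k}{r_k}\Big)q_{\rho_k}(x-\xi_k).
\]
Then $0\le w\in C^1(\bO)$, and $q$ is Lipschitz and vanishes on $\Gamma$. We have $Lq=\mu_\Omega+R$, where $\mu_\Omega=-\sum_k\Delta q_{\rho_k}(\cdot-\xi_k)\ge0$ is carried by $\{w=0\}$. The remainder $R$ is bounded, since the cutoffs contribute at most $C\rho_k^dr_k^{-d-1}\le C$.

Set $\beta=-\partial_nq$ and $\nu=1-\beta+\partial_nw$. The cutoffs only decrease $\beta$, so \eqref{nurho} gives $\nu\ge0$ and $\nu w=0$ on $\Gamma$. For $v\in\cH_C$, test the equation for $q$ with $v\min\{\delta/\tau,1\}$ and let $\tau\to0$. Since $a(q,v)=0$, we obtain
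\begin{equation}\label{greenq}
\int_\Omega v\,d\mu_\Omega+(R,v)=\int_\Gamma\beta v .
\end{equation}
Here one first takes $v=E$, which shows by monotone convergence that $\mu_\Omega$ is finite. Let $\mu=\mu_\Omega+\nu$.

\emph{Step 4: the data.} Choose $p_1\in C^\infty(\bO)$ with $p_1=0$ and $\partial_np_1=1$ on $\Gamma$, and define
\[
y=1-w,\qquad f=Ly,\qquad y_d=y+\alpha\big((1-c)f-Lp_1-R\big).
\]
By \eqref{lapw} these functions are bounded, $F=\Delta w-cw\le C\delta^\sigma$, and $F\in C^{0,\sigma}(\bO)$ if $\sigma>0$. The function $z=y-y_f$ belongs to $K\cap\cH_C$.

For $v\in\cH_C$, Green's formula gives $\int_\Gamma v=-(Lp_1,v)$ and $\int_\Gamma v\,\partial_ny_f=-(1-c)(f,v)$. Using $\partial_nz=1-\beta-\nu-\partial_ny_f$ and \eqref{greenq}, we find
\[
a(z,v)+\int_{\bO}v\,d\mu=\int_\Gamma(1-\partial_ny_f)v-(R,v)=\alpha^{-1}(y_d-y,v).
\]
Since $z=\psi$ holds $\mu$-a.e., it follows that $J'(z)(v-z)=\alpha\int(\psi-v)\,d\mu\ge0$ for all $v\in K\cap\cH_C$. By Lemma \ref{lem:dense}, $y$ is the optimal state.

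Near $\xi_k$ the trace of $1-y$ is a fixed multiple of
\[
\ell_k^{1+\kappa}\big(1-|x-\xi_k|^2/\ell_k^2\big)_+^{3/2},\qquad \ell_k=\rho_k^{2/(2-\kappa)}\to0 .
\]
The $C^{0,\theta'}$ seminorm of its gradient is infinite if $\theta'>1/2$, and is always at least $C^{-1}\ell_k^{\kappa-\theta'}$. Hence $y|_\Gamma\notin C^{1,\theta'}(\Gamma)$ for $\theta'>\min\{1/2,\kappa\}=\theta$. As $Ly$ is bounded, regularity for the Neumann problem also excludes $\partial_ny\in C^{0,\theta'}(\Gamma)$.
\end{proof}

\section{Finite element approximations and lower bounds for the error}

In this section $\Omega=(-1,1)^d$ with $d\in\{2,3\}$, $y_b=1$, and $\alpha>0$ is arbitrary. Let $\{\mathcal T_h\}$ be a shape regular and quasi-uniform family of simplicial meshes, and let $V_h$ be the space of continuous piecewise linear functions. Put $V_h^0=V_h\cap H_0^1(\Omega)$ and
\[
\cH_h=\{v\in V_h:\ a(v,\phi)=0\ \ \forall\phi\in V_h^0\}.
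\]
Let $y_{f,h}$ be the Galerkin approximation of $y_f$ in $V_h^*$, where $V_h^*=V_h^0$ if $c=0$ and $V_h^*=V_h$ if $c=1$. The method of \cite[Sections 4.2 and 4.3]{GT} computes $y_h=z_h+y_{f,h}$, where $z_h$ solves
\begin{equation}\label{Ph}
\min\ \frac\alpha2a(v,v)+\frac12\|v+y_{f,h}-y_d\|_{0,\Omega}^2\quad\text{subject to}\quad v\in\cH_h,\quad v+y_{f,h}\le1 .
\end{equation}
The discrete Dirichlet control is $u_h=y_h|_\Gamma$. The discrete Neumann control $u_h\in V_h|_\Gamma$ is defined by $\int_\Gamma u_hv=a(y_h,v)-(f,v)$ for all $v\in V_h$.

\subsection{A problem with one degenerate contact point}
With $\chi$ as in Section 4, put
\[
y_0=\chi\cdot(1-x_1^6-x_2^2-\dots-x_d^2),\qquad w_0=1-y_0 .
\]
Then $w_0\ge x_2^2$, and $w_0$ vanishes only at the origin. By the mean value property there is a radial $\omega\in C_c^\infty(B_{1/2})$ with $(\omega,v)=v(0)$ for all $v\in\cH$. We take
\begin{equation}\label{data0}
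f_0=Ly_0,\qquad y_d=y_0+\omega .
\end{equation}
Write $\|v\|_\alpha^2=\alpha a(v,v)+\|v\|^2_{0,\Omega}$. For $f=f_0$ we have $y_f=y_0$ and
\[
J(v)-J(0)=-v(0)+\tfrac12\|v\|_\alpha^2\qquad\forall v\in\cH .
\]
Every $v\in K$ has $v(0)\le0$. Hence the solution is $z=0$, $y=y_0$, $u=0$.

\begin{Remark}
The multiplier of this problem is a Dirac mass at the origin. In particular, the saddle point system of \cite[Section 3.3]{GT}, which asks for $p\in H_0^1(\Omega)$ and a multiplier in $H^1(\Omega)^*$, need not be solvable. Here it would give $(\omega,v)+a(p,v)\le0$ for all $v\in H^1(\Omega)$ with $v\le w_0$. This functional then vanishes on the smooth functions that are zero near the origin, and these are dense in $H^1(\Omega)$. But its value at $E$ is one.
\end{Remark}

We show next that a perturbation of size $\eps$ can move this solution by $\sqrt\eps$. Fix $\kappa_0,C_0,\Lambda>0$, and let
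\[
\eps=\kappa_0h^2|\log h|,\qquad t=t_h>0\ \text{ with }\ t^4/\eps\to\Lambda,\qquad x^\pm=\pm te_1 .
\]
Note that $h=o(\sqrt\eps)$. We treat two settings together. In the continuous setting, $\widetilde\cH=\cH$ and $S=\Omega$. In the discrete setting, $d=2$, $\widetilde\cH=\cH_h$, $S$ is the set of nodes, and $x^\pm\in S$.

\begin{Lemma}\label{lem:unstable}
Let $\eta=\eta_h\in C(\bO)$ satisfy $\|\eta\|_{0,\Omega}=O(\eps)$ and, uniformly on $S$,
\begin{equation}\label{spikes}
\eta(x^\pm)\ge\eps-o(\eps),\qquad \eta\le\frac\eps2+o(\eps)\ \text{ where }|x_1|\le\frac t2,\qquad\eta\le C_0\eps .
\end{equation}
Let $\tilde z$ minimize $\tilde J(v)=(\eta-\omega,v)+\frac12\|v\|_\alpha^2$ over all $v\in\widetilde\cH$ with $v\le w_0-\eta$ on $S$. If $\Lambda$ is large enough, depending only on $\alpha$ and $C_0$, then for small $h$
\[
C^{-1}\sqrt\eps\le\|\tilde z\|_{0,\Omega}\le\|\tilde z\|_{1,\Omega}\le C\sqrt\eps .
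\]
\end{Lemma}
\begin{proof}
We need two approximation properties, both trivial in the continuous setting. First, if $Z\in\cH$ has the same trace as $\tilde z$, then
\begin{equation}\label{lift}
\|Z-\tilde z\|_{0,\Omega}+\|Z-\tilde z\|_{L^\infty(B_{1/4})}\le Ch\|\tilde z\|_{1,\Omega}.
\end{equation}
Indeed, $Z-\tilde z\in H_0^1(\Omega)$ is $a$-orthogonal to $V_h^0$, so duality gives the $L^2$ bound. The interior estimate of Schatz and Wahlbin \cite{SW} bounds the second term by
\[
C\big(h^2|\log h|\,\|Z\|_{W^{2,\infty}(B_{1/2})}+\|Z-\tilde z\|_{0,\Omega}\big),
\]
and $\|Z\|_{W^{2,\infty}(B_{1/2})}\le C\|\tilde z\|_{1,\Omega}$.

Second, every $U\in\cH\cap C^\infty(\bO)$ has an approximation $\tilde U\in\widetilde\cH$ with error $O(h)$ in $H^1(\Omega)$ and in $L^\infty(\Omega)$. Take its Ritz projection onto $V_h$, with the same mean if $c=0$, and use the $O(h^2)$ bound in $L^2$ and an inverse inequality.

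We now bound the optimal value from above. The function
\[
Y=\cos(x_1)\cosh(\sqrt{1+c}\,x_2)-E
\]
belongs to $\cH$, vanishes at the origin, and satisfies $Y\le-x_1^2/3+x_2^2$ in $\Omega$. Let $s=12C_0\eps/t^2=O(\sqrt\eps)$. Since $sx_1^2/3\ge C_0\eps$ for $|x_1|\ge t/2$, \eqref{spikes} gives
\[
sY-\frac\eps2E\le w_0-\frac s3x_1^2-\frac\eps2\le w_0-\eta+o(\eps)\quad\text{on }S .
\]
As $hs=o(\eps)$, the function $s\tilde Y-\tau\tilde E$ is admissible for some $\tau=\eps/2+o(\eps)$. Since $(\omega,Y)=0$ and $(\omega,E)=1$, we get
\begin{equation}\label{upper}
\tilde J(\tilde z)\le\frac\eps2+\frac{72C_0^2\|Y\|_\alpha^2}{\Lambda}\,\eps+o(\eps)\le\frac23\eps
\end{equation}
for large $\Lambda$ and small $h$.

On the other hand, the constraint gives $\tilde z(x^\pm)\le t^6-\eps+o(\eps)=-\eps+o(\eps)$. Interior estimates for $Z$ give $|Z(x^+)-2Z(0)+Z(x^-)|\le Ct^2\|Z\|_{0,\Omega}$. By \eqref{lift},
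\[
(\omega,\tilde z)\le Z(0)+Ch\|\tilde z\|_{1,\Omega}\le-\eps+o(\eps)+Ct^2\|\tilde z\|_{0,\Omega}+Ch\|\tilde z\|_{1,\Omega}.
\]
Also $|(\eta,\tilde z)|\le Ch\|\tilde z\|_{1,\Omega}$, and $Ch\|\tilde z\|_{1,\Omega}\le\frac14\|\tilde z\|_\alpha^2+o(\eps)$ by Young's inequality. Inserting these bounds into \eqref{upper} yields
\[
\frac\eps4+\frac14\|\tilde z\|_\alpha^2\le Ct^2\|\tilde z\|_{0,\Omega}\le C\sqrt\eps\,\|\tilde z\|_{0,\Omega}.
\]
Both assertions follow.
\end{proof}

\subsection{Fixed smooth data}

\begin{Theorem}\label{thm:smooth}
Let $\Omega=(-1,1)^2$, $y_b=1$, and let $f=f_0$ and $y_d$ be the $C^\infty$ data \eqref{data0}. For each sufficiently large integer $1/h$, one can cut every square of the uniform grid of width $h$ along a diagonal in such a way that, for both control problems,
\[
C^{-1}h|\log h|^{1/2}\le\|y-y_h\|_{0,\Omega}\le\|y-y_h\|_{1,\Omega}\le Ch|\log h|^{1/2}
\]
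and $\|u-u_h\|_{L^2(\Gamma)}\ge C^{-1}h|\log h|^{1/2}$.
\end{Theorem}
\begin{proof}
Take $\kappa_0=1/(3\pi)$, $C_0=2$, $\Lambda$ as in Lemma \ref{lem:unstable}, and let $t$ be a multiple of $h$. Cut the square with center $(m_1,m_2)$ along the diagonal of slope
\[
\operatorname{sign}\big(m_1m_2(m_1^2-t^2)\big).
\]
The direction changes only across the four lines $x_2=0$ and $x_1\in\{0,\pm t\}$. Let $n_i$ be the number of triangles at the interior node $p_i$. Then $n_i=8$ at $x^\pm$, $n_i=4$ at the origin, and $n_i=6$ otherwise.

Let $\phi_i$ be the nodal basis functions, $I_h$ the nodal interpolation, and $r_i=a(y_0-I_hy_0,\phi_i)$. The residuals $r_i$ vanish for $p_i$ outside a fixed compact subset of $\Omega$. For every choice of diagonals the stiffness matrix is the five-point stencil, so
\[
(\nabla I_hy_0,\nabla\phi_i)=-h^2\Delta y_0(p_i)+O(h^4).
\]
Moreover $(\nabla y_0,\nabla\phi_i)=(-\Delta y_0,\phi_i)$, $\int\phi_i=n_ih^2/6$ and $(y_0-I_hy_0,\phi_i)=O(h^4)$. Off the four lines $\phi_i$ is symmetric about $p_i$. Hence
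\begin{equation}\label{residual}
r_i=-\frac{n_i-6}6h^2\Delta y_0(p_i)+
\begin{cases}O(h^3)&\text{on the four lines},\\ O(h^4)&\text{elsewhere}.\end{cases}
\end{equation}

Let $G_i\in V_h^*$ satisfy $a(G_i,v)=v(p_i)$ for all $v\in V_h^*$, and put $\lambda(x)=-\log(|x|+h)$. For $p_i$ in a compact subset of $\Omega$,
\begin{equation}\label{Gh}
G_i(x)=\frac1{2\pi}\lambda(x-p_i)+O(1)\quad\text{uniformly in }\Omega .
\end{equation}
To see this, represent $v\mapsto v(p_i)$ on $V_h$ by a function of size $O(h^{-2})$ supported in one triangle. The exact solution $G^i$ with this source has the form \eqref{Gh}, and $\|G^i\|_{2,\Omega}\le Ch^{-1}$. Its Ritz projection is $G_i$, so $\|G_i-I_hG^i\|_{0,\Omega}\le Ch$. An inverse inequality gives \eqref{Gh}.

Let $\eta=y_{f,h}-y_0$, so that $\|\eta\|_{0,\Omega}=O(h^2)$. At the nodes $\eta=\sum_ir_iG_i$. The logarithm is integrable on lines and in the plane, so the remainders in \eqref{residual} contribute $O(h^2)$. Near the origin $-\Delta y_0=2+30x_1^4$. Thus at every node $x$,
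\[
\eta(x)=\kappa_0h^2\big(\lambda(x-x^+)+\lambda(x-x^-)-\lambda(x)\big)+O(h^2).
\]
In particular $\eta(x^\pm)=\eps+O(h^2)$. The larger of the distances $|x-x^\pm|$ is at least $|x|$, so
\[
\eta(x)\le\kappa_0h^2\max_\pm\lambda(x-x^\pm)+O(h^2).
\]
This is at most $\eps+O(h^2)$. For $|x_1|\le t/2$ it is at most $\kappa_0h^2\log(2/t)+O(h^2)=\eps/2+o(\eps)$. So \eqref{spikes} holds.

Problem \eqref{Ph} is the discrete problem of Lemma \ref{lem:unstable}. Hence $z_h=\tilde z$, and the bounds for $y_h-y=z_h+\eta$ follow. For Dirichlet control, $\|Z\|_{0,\Omega}\le C\|u_h\|_{L^2(\Gamma)}$ by duality, while $\|Z\|_{0,\Omega}\ge C^{-1}\sqrt\eps$ by \eqref{lift}. For Neumann control, $\|z_h\|_{1,\Omega}^2=\int_\Gamma u_hz_h$, so $\|z_h\|_{1,\Omega}\le C\|u_h\|_{L^2(\Gamma)}$. Since $u=0$, the proof is complete.
\end{proof}

\subsection{Arbitrary quasi-uniform meshes}
For bounded sources the loss occurs on every quasi-uniform family. We use the standard device of two data that the method cannot distinguish.

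\begin{Theorem}\label{thm:allmeshes}
Let $\Omega=(-1,1)^d$, $d\in\{2,3\}$, $y_b=1$, and let $f_0,y_d$ be given by \eqref{data0}. Let $\{\mathcal T_h\}$ be any shape regular and quasi-uniform family. For each of the two control problems and each small $h$, there is a source $f$ with $\|f-f_0\|_{L^\infty}\le1$ such that
\[
\|y-y_h\|_{0,\Omega}\ge C^{-1}h|\log h|^{1/2}.
\]
\end{Theorem}
\begin{proof}
Let $G$ be the Green function of $L$ with the boundary condition of $y_f$. For $x'\in B_{1/4}$, $G(x,x')$ differs from the fundamental solution by a function that is smooth in $x'$, uniformly in $x\in\Omega$. For an element $T\subset B_{1/4}$, let $m_T(x)$ be the distance in $L^1(T)$ from $G(x,\cdot)$ to the affine functions, and let $r=\dist(x,T)$. Taylor's formula for $r\ge h$, and scaling for $r<h$, give
\begin{equation}\label{mT}
m_T(x)\le Ch^{d+2}(r+h)^{-d}.
\end{equation}
If $x$ and $T$ are close to the origin and $r\ge h$, then on $T$ the Hessian of $G(x,\cdot)$ has norm at least $C^{-1}r^{-d}$, and the third derivatives are $O(r^{-d-1})$. By equivalence of norms on quadratic polynomials modulo affine ones, there is a fixed $C_1$ such that, for these $x$ and $T$,
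\begin{equation}\label{mTlow}
m_T(x)\ge C^{-1}h^{d+2}r^{-d}\qquad\text{if }r\ge C_1h .
\end{equation}

For each element $T\subset B_{t/4}(x^\pm)$, the Hahn--Banach theorem gives a function $g$ on $T$ that is orthogonal to the affine functions and satisfies
\[
|g|\le1,\qquad\int_TG(x^\pm,\cdot)\,g=m_T(x^\pm).
\]
Set $g=0$ on all other elements, and $\eta(x)=\int_\Omega G(x,\cdot)\,g$. Summing \eqref{mT}, we see that $|\eta|\le Ch^2|\log h|$. We also see that each of the two balls contributes $O(h^2)$ at points whose distance from it is at least $t/4$. In particular $\eta=O(h^2)$ for $|x_1|\le t/2$. Summing \eqref{mTlow} gives
\[
\eta(x^\pm)\ge C^{-1}h^2\log(t/h)-Ch^2 .
\]
For all fixed $\kappa_0$ and $\Lambda$ we have $\log(t/h)=(\frac12+o(1))|\log h|$. Hence \eqref{spikes} holds with constants $\kappa_0$ and $C_0$ that do not depend on $\Lambda$. We choose $\Lambda$ as in Lemma \ref{lem:unstable}.

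The optimal state for the source $f_0+g$ is $y_0+\eta+\tilde z$, with $\tilde z$ from the continuous setting of that lemma. Its $L^2$ distance from $y_0$, the optimal state for $f_0$, is at least $C^{-1}\sqrt\eps$. But $(g,v)=0$ for all $v\in V_h$, so both sources give the same $y_h$. For one of them the error is at least half this distance.
\end{proof}

\section{Concluding Remarks}

Interior contact separates problem \eqref{OCP} from the Signorini problem in two ways. For bounded data on smooth domains it lowers the optimal regularity from $C^{1,1/2}$ to $C^{1,2/(d+3)}$. On a square it can reduce the convergence of linear elements to $h|\log h|^{1/2}$, even in $L^2$ and for a smooth solution. The examples of Section 5 have $F>0$ at the contact point of $y_0$, so they do not conflict with the computations in \cite{GT}, where $F\le0$.

Some questions are not settled here. For smooth data with $F>0$ somewhere on $\Gamma$, Theorem \ref{thm:reg} gives only $C^{1,2/(d+3)}$, and we do not know whether $C^{1,1/2}$ holds for $d=2,3$. The regularity theorem does not cover corners and edges. Finally, we proved the upper bound $Ch|\log h|^{1/2}$ only for the example of Theorem \ref{thm:smooth}.

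\end{document}
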